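# Causal Decompilation of Sum-Product Networks: A Trichotomy under Lattice Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decompilation turns a sum-product network into a Bayesian network, with the aim of using it for causal reasoning. We determine when this can be done efficiently in the presence of hidden confounders. We are given a causal diagram whose variables are bit strings, an intervention, a topological order, and a sum-product network that matches a positive observational distribution up to negligible relative error. We seek a Bayesian network without hidden variables for the post-intervention distribution. A polynomial-time graphical test assigns each of its conditionals one of three types. The first can be evaluated. The second can be sampled, but is NP-hard to evaluate within a factor of two. If the third occurs, and learning with errors with a quasi-polynomial modulus is hard, then no polynomial-time algorithm finds a network that has even constant overlap with the correct distribution. The lower bounds hold for every fixed diagram of the relevant type, against algorithms that see the entire sum-product network. The third type includes queries that are identifiable.

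## 1 Introduction

Sum-product networks (SPNs) compute marginals and conditionals efficiently [12], and do-calculus expresses every identifiable causal effect in terms of marginals and conditionals [7, 15]. It is therefore natural to hope that an SPN, together with a causal diagram, is all that causal inference requires.

This hope motivates *decompilation*, the conversion of an SPN into a Bayesian network (BN). Papantonis and Belle [8] showed that earlier decompilations introduce latent variables in a way that makes all interventions trivial. They then recovered a BN over the original variables from SPNs compiled in topological order. They concluded that the causal model need not be kept, since it is encoded in the structure and parameters of the SPN. In their setting, every variable of the causal model is observed.

In this work, we allow hidden confounders and arbitrary SPNs, and ask when an SPN can be decompiled into a BN for the distribution after an intervention. For a given variable order, we show that each conditional of that BN has one of three graphical types:

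| Type | Evaluating the conditional | Sampling from it |
|---|---|---|
| I | polynomial time | polynomial time |
| II | NP-hard within a factor of two | polynomial time |
| III | NP-hard within a factor of two | hard on average, assuming LWE |

Here LWE is the learning with errors assumption of Section 2.3. The table applies to variables that are bit strings, and to SPNs that match a positive observational distribution up to negligible relative error.

The last row is our main result. Type III is characterized by a relaxation of the hedge of Shpitser and Pearl [15], which we call a *soft hedge*. From any soft hedge we build an SPN that acts as a public encryption key, while the causal mechanism computes with the secret key. The SPN may determine the mechanism almost exactly and still not disclose it to any efficient algorithm.

Throughout, uppercase letters denote variables, lowercase letters their values, and bold letters sets. We write $[\cdot]$ for an indicator. A quantity is *negligible* if it decays faster than every inverse polynomial. All proofs are in the supplementary material that follows the references.

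## 2 Background

### 2.1 SPNs

An SPN is a rooted acyclic circuit of weighted sums and products, whose leaves are indicators of bits. The children of a sum node depend on the same bits (*completeness*), and those of a product node on disjoint bits (*decomposability*). Weights are nonnegative rationals, and their bit lengths count towards the size. An SPN $\mathcal S$ represents the distribution obtained by normalizing its output. Any conditional of this distribution can be evaluated, and sampled bit by bit, in polynomial time. We ignore the exponentially small error of simulating rational coins with fair bits.

### 2.2 Causal Inference

A *causal diagram* $G$ on vertices $\mathbf V$ has acyclic directed edges and bidirected edges. Each vertex is a variable whose values are bit strings, with a length that may depend on the instance. In a *causal model*, the bidirected edges carry independent hidden variables. Each vertex is generated from its parents, its incident hidden variables, and private noise. We write $P$ for the observational distribution, and assume that it is positive.

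We write $Pa(\mathbf C)$ for the parents of $\mathbf C$, and $An(\mathbf C)$ for $\mathbf C$ together with its ancestors. Parents and descendants always refer to $G$. The *districts of* $\mathbf C$ are the connected components of the bidirected edges within $\mathbf C$. A set *touches* $\mathbf C$ if it intersects $\mathbf C$ or is joined to it by a bidirected edge. A set $\mathbf K$ is *closed* if it is a district of $An(\mathbf K)$.

Let $Q[\mathbf C]=\Pr(\mathbf c\mid do(\mathbf v\setminus\mathbf c))$, so that $Q[\mathbf V]=P$ and $Q[\emptyset]=1$. These functions are positive, and satisfy the following [16]:

- **Property 1.** $Q[\mathbf C]$ depends only on $\mathbf C\cup Pa(\mathbf C)$, and is the product of $Q[\mathbf K]$ over the districts $\mathbf K$ of $\mathbf C$.
- **Property 2.** If $M\in\mathbf C$ has no child in $\mathbf C$, then $\sum_m Q[\mathbf C]=Q[\mathbf C\setminus M]$. In particular, $Q[\mathbf C]=P(\mathbf c)$ when $\mathbf C=An(\mathbf C)$.

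An SPN is *$\eta$-accurate* for a causal model if $e^{-\eta}\le\mathcal S(\mathbf v)/P(\mathbf v)\le e^{\eta}$ for every $\mathbf v$.

### 2.3 Learning with Errors

Let $k=\lceil\log_2^2 n\rceil$ and $q=2^k$. We use the following form of Regev's assumption [14]; see [2] for its relation to worst-case lattice problems when the modulus is a power of two.

**LWE assumption.** There is a distribution on the integers in $[-n,n]$ with the following property. Let $m$ be polynomial in $n$, let $A\in\mathbb Z_q^{n\times m}$ and $s\in\mathbb Z_q^n$ be uniform, and let $\chi$ have $m$ independent entries from that distribution. Then no randomized polynomial-time algorithm distinguishes $(A,A^\top s+\chi)$ from a uniform pair with constant advantage.

## 3 Related work

The decompilations in [20, 11, 3] interpret sum nodes as latent variables, while [8] avoids them for a class of compiled SPNs. Darwiche [4] answers causal queries with a circuit compiled from the causal model, and interventional SPNs [19] are trained on interventional data. We assume access only to the observational SPN and the diagram.

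The closest work is by Wang and Kwiatkowska [18]. They show that exact back-door adjustment on circuits can be #P-hard, and give conditions on the circuit under which the back-door, front-door and napkin formulas become tractable. We instead classify all diagrams, and include sampling and approximation.

Bhattacharyya et al. [1] learn interventional distributions efficiently when the in-degree, districts and intervention are bounded, over a fixed alphabet and under strong positivity. They also prove a hardness result for evaluating marginals of a BN, a task that is easy for SPNs. Rahman et al. [13] sample from any identifiable estimand by training new conditional models on intermediate distributions. Our results show that, under LWE, this cannot always be done in polynomial time, even starting from an SPN.

Several ingredients of our proofs have earlier sources. The algorithm uses the identities of Tian and Pearl [16], in the spirit of sequential adjustment [10]. The hard models extend the parity construction for hedges [15]. Encoding satisfiability by copies read in incompatible orders is familiar from knowledge compilation [5], and the difficulty of taking reciprocals of circuits is studied in [17]. Finally, a short solution of $Ae=a$ reveals $\langle s,a\rangle$ approximately, which is the principle of the dual cryptosystem of Gentry et al. [6]. Our contributions are the classification, and the realization of every obstruction by an explicit SPN.

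## 4 Causal Representations of SPNs

### 4.1 Three Types of Conditionals

Fix a diagram $G$, a set $\mathbf X$ of intervened variables, and an ordered list $\mathbf D$ of variables outside $\mathbf X$. We require that every parent of a listed variable is in $\mathbf X$ or earlier in the list. For instance, $\mathbf D$ may be $\mathbf V\setminus\mathbf X$ in topological order.

A *causal decompilation* for $do(\mathbf x)$ consists of one Boolean circuit for each variable in $\mathbf D$. The circuit generates that variable from its predecessors in the list and fresh random bits. This is a BN without hidden variables, with no restriction on its in-degree or on the form of its conditionals. It should approximate $\Pr(\mathbf d\mid do(\mathbf x))$.

Consider $Y\in\mathbf D$, with predecessors $\mathbf D^-$. Let $\mathbf S$ be the district of $\mathbf D^-\cup\{Y\}$ that contains $Y$, and set

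$$\mathbf Z=\mathbf S\setminus Y,\qquad \mathbf T=(\mathbf S\cup Pa(\mathbf S))\setminus Y .$$

Then $\mathbf T\subseteq\mathbf X\cup\mathbf D^-$, and $Y$ has no child in $\mathbf S$. By Property 1, the conditional that we need is

$$\Pr(y\mid do(\mathbf x),\mathbf d^-)=\frac{Q[\mathbf D^-\cup\{Y\}]}{Q[\mathbf D^-]}=\frac{Q[\mathbf S]}{Q[\mathbf Z]}=:\theta_Y(y\mid\mathbf t).$$

**Definition 4.1** *A soft hedge for $Y$ is a nonempty set $\mathbf H\subseteq\mathbf V$ such that:*

- *(H1) Every district of $\mathbf H$ touches $\mathbf S$, and is not contained in $\mathbf Z$.*
- *(H2) Every vertex of $\mathbf H\setminus\mathbf T$ has a child in $\mathbf H$, or a proper descendant in its own district of $\mathbf H$.*

An ordinary hedge requires directed paths that stay inside the confounded set. Here a path may leave $\mathbf H$, as long as it returns to the same district.

**Definition 4.2** *$Y$ has type I if $\mathbf S$ is closed and contains no proper descendant of $Y$. It has type III if it has a soft hedge. Otherwise it has type II.*

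**Proposition 4.1** *If $Y$ has type I, then it has no soft hedge, and $\theta_Y(y\mid\mathbf t)=P(y\mid\mathbf t)$.*

Thus the types are exclusive, and a type I conditional can be read from an $\eta$-accurate SPN within a factor $e^{\pm2\eta}$. Without hidden confounders, every variable has type I.

### 4.2 A Decompilation Algorithm

To sample $Y$, we generate auxiliary values for other vertices, in a way that leaves the hidden causes of $Y$ correctly distributed. Algorithm 1 plans this process backwards. It fixes districts whose values can safely be imposed, and records vertices that can be drawn last.

**Algorithm 1** Causal decompilation of one variable

```
Require: G and the sets S, Z, T of the variable Y
H ← V
while H ≠ ∅ do
    if a district F of H does not touch S, or F ⊆ Z, then
        mark F as fixed;  H ← H \ F
    else if some M ∈ H \ T has no child in H and no proper
            descendant in its district K of H then
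        record M with B_M = (K ∪ Pa(K)) \ M;  H ← H \ M
    else
        return the soft hedge H
end while
return the following sampler, with input t:
    set T to t, and all other fixed vertices to zero strings
    in reverse order of recording, draw each M from the SPN given B_M
    output Y
```

**Theorem 1** *Algorithm 1 runs in time polynomial in $|\mathbf V|$, and returns a soft hedge exactly when one exists. Otherwise its sampler makes at most $|\mathbf V|$ conditional draws. With an $\eta$-accurate SPN, it outputs each $y$ with probability within a factor $e^{\pm2|\mathbf V|\eta}$ of $\theta_Y(y\mid\mathbf t)$, for every $\mathbf t$.*

No lower bound on the observational probability of $\mathbf t$ is needed.

### 4.3 The Limits of Decompilation

Algorithm 1 treats the SPN as a black box. One might expect to do better by inspecting its structure and weights, as in [8]. The next results rule this out for general SPNs. In each, $G$, $\mathbf X$ and $\mathbf D$ are fixed, the bit strings grow, and negligibility refers to the size of the SPN.

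**Theorem 2** *Suppose $Y$ does not have type I. Given $y$, $\mathbf t$ and an $\eta$-accurate SPN, it is NP-hard to approximate $\theta_Y(y\mid\mathbf t)$ within a factor of two, even for negligible $\eta$.*

The obstacle to sampling is easiest to see in the *napkin* diagram [9], which has edges $W\to R\to X\to Y$ and $X\leftrightarrow W\leftrightarrow Y$. The effect of $X$ on $Y$ is identifiable, but $\{W,X\}$ is a soft hedge. In this case we need neither LWE nor an approximation error.

**Proposition 4.2** *For the napkin, unless NP = RP, no randomized polynomial-time algorithm samples $\Pr(Y\mid do(x))$ within total variation distance $1/2$ from an SPN that represents $P$ exactly.*

The proof makes the effect proportional to the reciprocal of a simple function. The mechanism of $R$ multiplies $P$ by that same function, so the reciprocal cancels and $P$ has a small SPN.

For a general soft hedge, we pass values along the paths in (H2), so that they normally cancel. The outcome exposes an inner product with the secret key only to the extent that the paths make transmission errors. These errors are observed, and allow the inner product to be computed from the public key. An intervention, however, can request the inner product at a point for which no one can find suitable errors.

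**Theorem 3** *Assume LWE, suppose that some variable in $\mathbf D$ has type III, and fix $\varepsilon>0$. No randomized polynomial-time algorithm, given $\mathbf x$ and an $\eta$-accurate SPN, outputs with probability at least $2/3$ a causal decompilation within total variation distance $1-\varepsilon$ of $\Pr(\mathbf D\mid do(\mathbf x))$. This holds even for negligible $\eta$.*

Combining these results gives the classification.

**Theorem 4** *Fix $G$, $\mathbf X$ and the ordered list $\mathbf D$, and consider SPNs that are $\eta$-accurate for negligible $\eta$.*

1. *Assuming P ≠ NP, all post-intervention conditionals can be evaluated within a factor of two in polynomial time if and only if all variables in $\mathbf D$ have type I.*
2. *Assuming LWE, a causal decompilation with negligible total variation error can be constructed in randomized polynomial time if and only if no variable in $\mathbf D$ has type III.*

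**Example:** In the front-door diagram, with $X\to M\to Y$ and $X\leftrightarrow Y$, take $\mathbf D=(M,Y)$. Then $M$ has type I and $Y$ has type II. Now add a second outcome $Y'$, with $Y\to Y'$ and $X\leftrightarrow Y'$. The interventional distribution is

$$P(m\mid x)\sum_{x'}P(x')\,P(y,y'\mid x',m),$$

which can be sampled with three draws. Nevertheless, $\{X,Y\}$ is a soft hedge for $Y'$. So a BN with the latent variable $X'$ is immediate, whereas under LWE no efficient algorithm finds a BN over $(M,Y,Y')$ alone.

For a less familiar case, take the edges $W_j\to R_j\to X_j\to Y$ and $W_j\leftrightarrow Y$ for $j=1,2$, together with $W_1\leftrightarrow X_2$ and $W_2\leftrightarrow X_1$. Intervene on $X_1,X_2$ and let $\mathbf D=(Y)$. Although this resembles a pair of napkins, $Y$ has type II. Algorithm 1 gives, for any $r_1,r_2$,

$$\theta_Y(y\mid\mathbf x)=\sum_{w_1,w_2}P(w_1\mid x_2,r_2)\,P(w_2\mid x_1,r_1)\,P(y\mid\mathbf w,\mathbf r,\mathbf x).$$

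Adding the edge $W_1\leftrightarrow W_2$ preserves identifiability, but makes $\{W_1,W_2,X_1,X_2\}$ a soft hedge.

### 4.4 Discussion and Conclusions

Hedges describe when observations fail to determine a causal effect. Under LWE, soft hedges describe when an accurate and tractable model of the observations fails to yield a BN for that effect. In particular, the conclusion of [8], that a causal model can be discarded after compilation, does not extend to general SPNs with hidden confounders. Whenever efficient decompilation is possible for a diagram, conditional sampling already achieves it.

The classification has limits. It concerns a given order, and does not classify the sampling of marginal effects. The hard instances use long strings and exponentially small probabilities. Except in Proposition 4.2, their SPNs match $P$ up to negligible error rather than exactly. They also need not be selective, or read their bits in a single order, so restricted classes such as those in [8, 18] may admit more diagrams. Finding the corresponding criteria for those classes remains open.

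## Supplementary Material

### A Proofs of Proposition 4.1 and Theorem 1

**Lemma A.1** *Let $\mathbf K$ be closed, and let $M\in\mathbf K$ have no proper descendant in $\mathbf K$. Then every district of $\mathbf K\setminus M$ is closed, and*

$$Q[\mathbf K]/Q[\mathbf K\setminus M]=P\big(M\mid(\mathbf K\cup Pa(\mathbf K))\setminus M\big).$$

*Proof.* Let $\mathbf A=An(\mathbf K)$. The vertex $M$ has no child in $\mathbf A$, so $\mathbf A\setminus M$ also contains all its ancestors. Properties 1 and 2 give

$$P(\mathbf A)=Q[\mathbf K]\,Q[\mathbf A\setminus\mathbf K],\qquad P(\mathbf A\setminus M)=Q[\mathbf K\setminus M]\,Q[\mathbf A\setminus\mathbf K].$$

The ratio in the statement is therefore $P(M\mid\mathbf A\setminus M)$. It depends only on $\mathbf K\cup Pa(\mathbf K)$, which proves the formula. A district $\mathbf K'$ of $\mathbf K\setminus M$ is a district of $\mathbf A\setminus M$, and $An(\mathbf K')\subseteq\mathbf A\setminus M$. Hence it is closed. ∎

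*Proof of Proposition 4.1.* The formula is Lemma A.1 with $\mathbf K=\mathbf S$. Suppose $\mathbf H$ is a soft hedge. By (H2) and acyclicity, $\mathbf H\subseteq An(\mathbf T)\subseteq An(\mathbf S)$. Its districts touch the closed set $\mathbf S$, so $\mathbf H\subseteq\mathbf S$. By (H1), $Y\in\mathbf H$. Then (H2) gives $Y$ a proper descendant in $\mathbf S$, a contradiction. ∎

*Proof of Theorem 1.* Every iteration that does not return removes a vertex. If neither rule applies, $\mathbf H$ is a soft hedge by definition. Conversely, suppose the current set contains a soft hedge $\mathbf H^*$. By (H1), no district meeting $\mathbf H^*$ can be fixed. By (H2), no vertex of $\mathbf H^*$ can be recorded. So the set never becomes empty.

Now suppose it becomes empty. All vertices of $\mathbf T$ are fixed, and $Y$ is recorded. The sampler is well defined, because each vertex of $\mathbf B_M$ is fixed or recorded after $M$. Indeed, the other vertices of $\mathbf K$ leave $\mathbf H$ after $M$, and a parent of $\mathbf K$ cannot be recorded while its child remains in $\mathbf H$.

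First take $\eta=0$. The districts of $\mathbf V$ are closed, and Lemma A.1 preserves this throughout the algorithm. Consequently,

$$P(M\mid\mathbf B_M)=Q[\mathbf H]/Q[\mathbf H\setminus M]$$

when $M$ is recorded. When $\mathbf F$ is fixed, $Q[\mathbf H]/Q[\mathbf H\setminus\mathbf F]=Q[\mathbf F]$.

Let $\mathbf C$ be the union of the fixed districts that do not touch $\mathbf S$. The other fixed districts partition $\mathbf Z$, and no bidirected edge joins two fixed districts. Telescoping shows that the recorded vertices have joint distribution

$$\frac{Q[\mathbf V]}{Q[\mathbf C]\,Q[\mathbf Z]}.$$

The factor $Q[\mathbf Z]$ depends only on $\mathbf t$. To sum the rest, define

$$E(\mathbf H)=Q[\mathbf H\cup\mathbf S]/Q[\mathbf H\cap\mathbf C],$$

and follow the steps of the algorithm.

- Fixing a district that does not touch $\mathbf S$ removes the same factor from the numerator and denominator.
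- Fixing a district inside $\mathbf Z$, or recording $Y$, changes neither.
- A recorded $M\ne Y$ lies outside $\mathbf S\cup Pa(\mathbf S)$ and has no child in $\mathbf H$. Hence the denominator does not depend on $M$, and Property 2 gives $\sum_mE(\mathbf H)=E(\mathbf H\setminus M)$.

Summing out the recorded vertices other than $Y$ thus turns $E(\mathbf V)$ into $E(\emptyset)=Q[\mathbf S]$. The output has distribution $Q[\mathbf S]/Q[\mathbf Z]$.

For general $\eta$, each of the at most $|\mathbf V|$ conditionals changes by a factor within $e^{\pm2\eta}$. Summation preserves the resulting bound on their product. ∎

### B Tools for the Lower Bounds

In our models a vertex or hidden variable may be a tuple of components, one for each role that it plays. A vertex with no role is an independent uniform bit.

**Masks.** Let $\mathbf K$ be connected by bidirected edges, and let $\Gamma$ be a finite abelian group. Place independent uniform elements of $\Gamma$ on the edges of a spanning tree. One endpoint of each edge adds its element, and the other subtracts it. Call the total at $M$ its *mask* $\rho_M$. Peeling off leaves shows that the masks are uniform subject to $\sum_M\rho_M=0$. In particular, the masks of any proper subset of $\mathbf K$ are independent and uniform.

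**Registers.** A *register* is an $r\times m$ binary matrix. It is *valid* if all its rows agree. Let $\operatorname{viol}(R)$ count the entries that differ from the top entry of their column. Given a map $\operatorname{Read}$ from registers to an abelian group, define

$$\operatorname{Dec}(R)=\begin{cases}\operatorname{Read}(R),&R\text{ valid},\\0,&\text{otherwise}.\end{cases}$$

For $0<\zeta<1$, let $\mu$ draw a uniform valid register with probability $1-\zeta$, and a uniform register otherwise. It has one value $\mu_1$ on valid registers, and a smaller value $\mu_0>0$ on invalid ones. A *chain* is a sequence of registers $R_0,\ldots,R_l$ with $l\ge1$. Its *error* is $\Delta=\operatorname{Dec}(R_0)-\operatorname{Dec}(R_l)$.

An *automaton* will mean a layered weighted automaton with nonnegative rational weights, which reads every bit once in a fixed order. We require that entries in the same position of different registers are read consecutively. An automaton gives an SPN of proportional size: each state becomes a sum of products of an indicator and a next state.

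The following lemma lets an SPN treat validity as if it had been checked, although it reads each bit only once.

**Lemma B.1** *Consider a constant number of chains of constant length, further bits $c$, and a positive function $\Phi(c,\Delta_1,\ldots,\Delta_p)$ whose values differ by a factor of at most $\Lambda$. Suppose we are given an automaton for each function obtained by replacing every occurrence of $\operatorname{Dec}$ in the errors by either $\operatorname{Read}$ or $0$.*

*Then, for every $n$, there is a positive transition kernel $N$ with $N(R\mid R)\ge1-2^{-n}$, and an SPN whose unnormalized value is within a factor $1\pm O(2^{-n})$ of*

$$\Phi(c,\Delta_1,\ldots,\Delta_p)\prod_{\text{chains}}\mu(R_0)\prod_{i=1}^{l}N(R_i\mid R_{i-1}).\tag{1}$$

*The SPN is constructible in time polynomial in $n$, $rm$, the sizes of the automata, and the bit lengths of $\Lambda$ and $\zeta$.*

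*Proof.* Set

$$\lambda=2^n\Lambda\mu_1/\mu_0,\qquad\omega(R)=1+\lambda\operatorname{viol}(R),\qquad C=\sum_R\omega(R)=2^{rm}\Big(1+\frac{\lambda(r-1)m}{2}\Big).$$

With $\tau=2^{-n}/(C(1+\lambda rm))$, define

$$N(R'\mid R)=\tau\,\omega(R)\,\omega(R')+\big(1-\tau\,\omega(R)\,C\big)[R'=R].$$

This is a positive kernel with $N(R\mid R)\ge 1-2^{-n}$. Up to relative error $O(2^{-n})$, it equals $[R'=R]+\tau\omega(R)\omega(R')$.

Substitute this expression in (1) and expand. Each step of each chain becomes either a *copy* or a *jump*. There are constantly many terms, all nonnegative, so it suffices to approximate each one.

If a chain has no jump, its error is zero. It contributes the separate factor $\mu(R_0)[R_0=\cdots=R_l]$. This is a mixture of two functions, one a product over columns and the other a product over entries, and so has a small SPN. The automaton for $\Phi$ need not read this chain.

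If a chain has a jump, its first jump starts at a register equal to $R_0$, and its last ends at a register equal to $R_l$. We may therefore write two of its weight factors as $\omega(R_0)\omega(R_l)$.

Let $R$ be either endpoint of such a chain. With the other arguments held fixed, write $\mu(R_0)\Phi$ as $\Psi([R\text{ valid}],\operatorname{Dec}(R))$. The values of $\Psi$ differ by a factor of at most $\Lambda\mu_1/\mu_0$. Make the replacement

$$\omega(R)\,\Psi([R\text{ valid}],\operatorname{Dec}(R))\ \longmapsto\ \Psi(1,\operatorname{Read}(R))+\lambda\operatorname{viol}(R)\,\Psi(0,0).$$

For valid $R$ the two sides agree. For invalid $R$, their difference is at most $(\Lambda\mu_1/\mu_0)\Psi(0,0)$, while the left side is at least $\lambda\Psi(0,0)$. The relative error is at most $2^{-n}$. Apply this replacement, term by term, to every such endpoint.

Apart from constants and the separate factors above, each resulting term is a product of a given automaton, equalities between registers, and constantly many factors $\omega$ or $\operatorname{viol}$. The automaton can check the equalities with constant extra memory, because corresponding entries are consecutive. The function $\operatorname{viol}$ is a sum of at most $2rm$ conjunctions of two literals. So the remaining factors expand into polynomially many conjunctions with nonnegative coefficients, and each conjunction is imposed by deleting transitions. Convert the automata to SPNs, multiply by the separate factors, and sum. ∎

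### C Proofs of Theorem 2 and Proposition 4.2

*Proof of Theorem 2.* Since $Y$ is not of type I, one of two cases holds.

- (a) $\mathbf S$ is not closed. Put $\mathbf S'=\mathbf S$. Choose $W\in An(\mathbf S)\setminus\mathbf S$ with a bidirected edge to $\mathbf S$, and a shortest directed path from $W$ to $\mathbf S$.
- (b) $Y$ has a proper descendant in $\mathbf Z$. Put $W=Y$, and choose a shortest directed path from $Y$ to $\mathbf Z$. Let $\mathbf S'$ be the district of $\mathbf Z$ in which it ends. Since $\mathbf S$ is connected, $Y$ has a bidirected edge to $\mathbf S'$.

In both cases we have an edge $W\leftrightarrow J$ with $J\in\mathbf S'$, and a directed path from $W$ to some $J'\in\mathbf S'$. The interior of the path avoids $\mathbf S$, and the predecessor of $J'$ lies in $\mathbf T$.

Let $\varphi$ be a 3-CNF of length $n$, with $m$ variables and $r\ge2$ clauses. Define $\operatorname{Read}(R)\in\mathbb Z_2^r$ by evaluating clause $i$ on row $i$. Set $\zeta=1/2$, $\delta=2^{-m-5}$, and

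$$\nu(z)=(1-\delta)[z=0]+\delta2^{-r}.$$

The edge $W\leftrightarrow J$ carries $R_0\sim\mu$, which $W$ outputs. The interior vertices of the path output $R_1,\ldots,R_l$ according to $N$. Each $M\in\mathbf S'$ outputs $o_M\in\mathbb Z_2^r$, consisting of its mask plus the following additions: $J$ adds $\operatorname{Dec}(R_0)$ and private noise from $\nu$, while $J'$ subtracts the decoding of the register output by its predecessor.

With $o=\sum_Mo_M$, the positive distribution $P$ is proportional to (1) for $\Phi=\nu(o-\Delta)$. The required automata read bit $i$ of the outputs and row $i$ of the registers, for $i=1,\ldots,r$, and remember whether the argument of $\nu$ is zero. Lemma B.1 gives an $O(2^{-n})$-accurate SPN. If $l=0$, then $P\propto\mu(R_0)\nu(o)$, which has a small SPN directly.

Choose the query so that $o+\operatorname{Dec}(R_l)$ is the all-ones vector, where $R_l$ now denotes the value supplied in $\mathbf t$. Put

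$$p=\sum_R\mu(R)\,\nu\big(o-\operatorname{Dec}(R)+\operatorname{Dec}(R_l)\big)=\delta2^{-r}+(1-\delta)\mu_1\,\#\varphi ,$$

where $\#\varphi$ counts satisfying assignments. By the properties of masks, the query has value $p$ in case (a). In case (b) it has value $\mu(R_0)\nu(o-\Delta)/p$, whose numerator is known.

Either way, a factor-two approximation of the query gives one of $p$. If $\varphi$ is unsatisfiable, then $p\le2^{-m-5}$. Otherwise $p\ge2^{-m-2}$, since $\mu_1\ge2^{-m-1}$. The approximation separates these cases. ∎

*Proof of Proposition 4.2.* Given a 3-CNF $\varphi$ on $n$ variables, let $v(e)$ count the clauses violated by $e\in\{0,1\}^n$. Put $\omega(e)=1+4^nv(e)$, and let $\nu(e)=\kappa/\omega(e)$ be normalized. Then $\kappa\ge2^{-n}$. Set $\sigma=2^{-n-1}$.

The edge $W\leftrightarrow Y$ carries $U\sim\nu$, and $W\leftrightarrow X$ carries a uniform $U'$. Let $W=U\oplus U'$ and $R=W\oplus E$, where the private noise $E$ has distribution proportional to $\omega$. Set $X=1$ exactly when $R=U'$ and a private coin of bias $\sigma/\kappa$ succeeds. If $X=1$, then $Y$ copies $U$ with probability $0.9$. In all remaining cases, $Y$ is uniform.

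The event $R=U'$ is the event $E=U$. Writing $e=w\oplus r$, we obtain

$$P(w,r,x,y)\propto[x=1]\,\sigma\big(0.9[y=e]+0.1\cdot2^{-n}\big)+[x=0]\,2^{-n}\big(1-\sigma+4^nv(e)\big).$$

This is positive and has an explicit polynomial-size SPN, since $[y=e]$ is a product over coordinates and each clause involves six bits. If $\varphi$ is satisfiable, then under $do(X=1)$ the value of $Y$ satisfies it with probability at least $0.9(1-2^{-n})$. A sampler within distance $1/2$ would thus find a satisfying assignment with constant probability. ∎

### D Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Let $\mathbf H$ be a soft hedge for $Y\in\mathbf D$. Write $\approx$ for equality up to negligible relative error, uniformly over assignments.

**Step 1: Parameters.** Set $\Gamma=\mathbb Z_q^n$, $m=6nk$, $\delta=2^{-n}$ and $\zeta=\delta/|\Gamma|$. Split an LWE challenge with $m+1$ samples into $(A,b)$ and $(a^*,\beta)$. In the non-uniform case, which we call the *real* case,

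$$b=A^\top s+\chi,\qquad\beta=\langle s,a^*\rangle+\chi_0 .$$

Let $\hat A$ be $A$ with $b$ appended as row $n+1$, and let $\hat A^{[j]}_{ic}$ be bit $j$ of its entry $(i,c)$. Registers have $m$ columns and rows indexed by $(i,j)$, for $1\le i\le n+1$ and $0\le j<k$. Define

$$\operatorname{Read}(R)_i=\sum_j2^j\sum_c\hat A^{[j]}_{ic}\,R_{(i,j),c}\pmod q .$$

A valid register with common row $w$ decodes to $(Aw,\langle b,w\rangle)$. A prime will denote the first $n$ coordinates, as in $\operatorname{Dec}'$ and $\Delta'$.

Except with negligible probability over $A$,

$$\mu\{R:\operatorname{Dec}'(R)=a\}\approx1/|\Gamma|\qquad\text{for all }a\in\Gamma.\tag{2}$$

To see this, note that two distinct nonzero binary vectors have a $2\times2$ minor equal to $\pm1$. Their images under $A$ are therefore independent and uniform. The number of nonzero binary $w$ with $Aw=a$ has mean at least $|\Gamma|^5/2$, and variance at most its mean. By Chebyshev's inequality and a union bound, all these counts are within relative error $2^{-n}$ of the mean, except with probability $2\cdot4^n/|\Gamma|^4\le2\cdot4^{-n}$. The zero vector and the mixture weight $\zeta$ contribute negligibly.

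We use two noise distributions. On $\Gamma$, let $\nu(u)=(1-\delta)[u=0]+\delta/|\Gamma|$. For $z\in\{0,\ldots,q-1\}$ with bits $z_j$, let

$$\|z\|=\min(z,q-1-z)=\sum_{j<k-1}2^j[z_j\ne z_{k-1}],\qquad f(z)\propto e^{-n\|z\|/q}.$$

Changing $z$ by one modulo $q$ changes $\|z\|$ by at most one. For $\xi\sim f$, we have $\|\xi\|\le q/\sqrt n$ with probability $1-o(1)$.

**Step 2: The causal model.** Assume the real case and (2). Call the vertices of $\mathbf H\cap\mathbf T$ *roots*. By (H2) and acyclicity, there is at least one root. Give every other $M\in\mathbf H$ a *target* in $\mathbf H$, as follows.

- If $M$ has a child in $\mathbf H$, choose one, and call $M$ *hard*.
- Otherwise choose a proper descendant in the same district, together with a directed path to it, and call $M$ *soft*. The path has at least one interior vertex.

For each district $\mathbf K$ of $\mathbf H$, choose an *anchor* in $\mathbf K$ and a *partner* in $\mathbf S$ that are equal or joined by a bidirected edge. This is possible by (H1). They share an independent $u_{\mathbf K}\sim\nu$, which is private noise if they are equal. Give $\mathbf K$ masks $\rho_M\in\Gamma$.

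Each $M\in\mathbf K$ computes

$$a_M=\rho_M+[M\text{ is the anchor}]\,u_{\mathbf K}+\sum_{L:\ M\text{ is the target of }L}\operatorname{in}_L .$$

A root or hard vertex outputs $a_M$, and for hard $M$ we put $\operatorname{in}_M=a_M$. A soft vertex instead outputs a register $R_0$, drawn from $\mu$ conditioned on $\operatorname{Dec}'(R_0)=a_M$. The interior vertices of its path output $R_1,\ldots,R_l$ according to $N$, as separate components. Its target uses $\operatorname{in}_M=\operatorname{Dec}'(R_l)$. Write $\Delta_M$ for the error of this chain.

Finally, give $\mathbf S$ independent masks in $\mathbb Z_q$. Each $J\in\mathbf S$ outputs a component $o_J$, equal to its mask plus the following contributions.

- Each root $M$ contributes $\langle s,a_M\rangle$. It adds this itself if $M\in\mathbf Z$; otherwise one chosen child in $\mathbf S$ adds it.
- The partner of each district $\mathbf K$ subtracts $\langle s,u_{\mathbf K}\rangle$.
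- $Y$ adds private noise $\xi\sim f$.

Every mechanism uses only information allowed by $G$. Writing $o=\sum_Jo_J$ and $g=\sum_{\text{roots }M}a_M$, we have

$$o=\Big\langle s,\ g-\sum_{\mathbf K}u_{\mathbf K}\Big\rangle+\xi.\tag{3}$$

This identity also holds under $do(\mathbf x)$, because $\mathbf S\cap\mathbf X=\emptyset$.

**Step 3: The observational distribution.** The observed components determine all $a_M$ and $\operatorname{in}_M$. Since masks sum to zero, they also determine $u_{\mathbf K}$, which must equal

$$\hat u_{\mathbf K}=\sum_{M\in\mathbf K}a_M-\sum_{L:\text{ target of }L\text{ in }\mathbf K}\operatorname{in}_L .$$

A soft vertex and its target lie in the same district. Hence *$\hat u_{\mathbf K}$ depends on the registers only through the errors $\Delta_M'$*. Summing over districts cancels the hard vertices and gives

$$\sum_{\mathbf K}\hat u_{\mathbf K}=g+\sum_{\text{soft }M}\Delta'_M .$$

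Summing out the masks, and using (2) and (3), we find that $P$ is positive and

$$P\approx\text{const}\cdot\prod_{\mathbf K}\nu(\hat u_{\mathbf K})\cdot f\Big(o+\sum_{\text{soft }M}\langle s,\Delta_M'\rangle\Big)\cdot\prod_{\text{chains}}\mu(R_0)\prod_iN(R_i\mid R_{i-1}).$$

For any register, $\operatorname{Dec}(R)_{n+1}$ and $\langle s,\operatorname{Dec}'(R)\rangle$ differ modulo $q$ by an integer of absolute value at most $nm$. Indeed, the difference is $\langle\chi,w\rangle$ for a valid register, and zero otherwise. Replacing each $\langle s,\Delta'_M\rangle$ by $(\Delta_M)_{n+1}$ thus changes $\ln f$ by $O(n^2m/q)$, which is negligible.

Consequently, up to normalization and negligible relative error, $P$ equals (1) with

$$\Phi=\prod_{\mathbf K}\nu(\hat u_{\mathbf K})\cdot\exp\Big(-\frac nq\Big\|o+\sum_{\text{soft }M}(\Delta_M)_{n+1}\Big\|\Big).$$

This expression involves $A$ and $b$, but not $s$.

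**Step 4: The SPN.** The values of $\Phi$ differ by a factor of at most $(|\Gamma|/\delta)^{|\mathbf V|}3^n$. We describe the automata required by Lemma B.1.

For each coordinate $i\le n$, process $j=0,\ldots,k-1$ in order. Read bit $j$ of coordinate $i$ of each directly output $a_M$, and row $(i,j)$ of the registers. Schoolbook addition produces bit $j$ of coordinate $i$ of every $\hat u_{\mathbf K}$. For each district, it suffices to store a running carry of absolute value $O(m)$ and a flag recording whether all bits so far were zero. The final flags determine $\prod_{\mathbf K}\nu(\hat u_{\mathbf K})$.

Next, guess the top bit of the argument of $\|\cdot\|$. Compute its bits in the same way, from the $o_J$ and rows $(n+1,j)$. Multiply by $e^{-n2^j/q}$ whenever bit $j<k-1$ differs from the guess, and check the guess at the end. Round these weights in $\Phi$ to relative error $2^{-2n}$, which changes it negligibly.

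Since $G$ is fixed, the automata have polynomial size. Lemma B.1 now constructs, from $(A,b)$ alone and in polynomial time, an SPN that is $\eta$-accurate for negligible $\eta$.

**Step 5: Simulating the predecessors of $Y$.** Choose $\mathbf x$ by giving the roots in $\mathbf X$ independent uniform values $a_M$, and setting all other components to zero. We claim that $(\mathbf x,\mathbf d^-)$, with $\mathbf d^-\sim\Pr(\cdot\mid do(\mathbf x))$, can be sampled without $s$, up to negligible total variation error.

No district $\mathbf K$ of $\mathbf H$ is contained in $\mathbf D^-$. Otherwise, since it touches $\mathbf S$, it would be contained in $\mathbf Z$, contrary to (H1). The masks on $\mathbf H\cap\mathbf D^-$ are therefore independent and uniform. So are the masks on $\mathbf Z$, which is a proper subset of $\mathbf S$.

It follows that all $a_M$ and $o_J$ belonging to $\mathbf D^-$ are independent and uniform under the intervention. By (2), an initial register in $\mathbf D^-$ can be simulated by a uniform valid register. A later register can be simulated by copying its predecessor, which lies in $\mathbf X\cup\mathbf D^-$, since $N(R\mid R)\ge1-2^{-n}$. This proves the claim.

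All roots lie in $\mathbf X\cup\mathbf D^-$. In this simulation their values are independent and uniform, and no other component depends on them. We may therefore overwrite one root so that $g=a^*$. Since $a^*$ is uniform and independent of $(A,b,s)$, the distribution of the simulation is unchanged.

**Step 6: Breaking LWE.** Suppose a decompiler as in the statement exists. Construct the SPN of Step 4 and the pair $(\mathbf x,\mathbf d^-)$ of Step 5. Run the decompiler on the SPN and $\mathbf x$, with its polynomial time bound as a cutoff. Apply its circuit for $Y$ to $\mathbf d^-$, and compute $o$ from the result and $\mathbf d^-$. Accept if

$$\|o-\beta\|\le q/\sqrt n+n .$$

For a uniform challenge, $\beta$ is independent of $o$, so we accept with probability $O(1/\sqrt n)$.

In the real case, let $\mathcal E$ be the event $\|o-\langle s,g\rangle\|\le q/\sqrt n$. By (3), it has probability $1-o(1)$ under every $do(\mathbf x)$. Suppose the decompiler succeeds. Let $p$ and $\hat p$ be the true and decompiled distributions of $\mathbf D^-\cup\{Y\}$. Let $\gamma(\mathbf d^-)$ be the probability that the circuit for $Y$ produces $\mathcal E$ on input $\mathbf d^-$.

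The total variation guarantee gives $\sum\min(p,\hat p)\ge\varepsilon$. Restricting to $\mathcal E$ and applying Cauchy–Schwarz,

$$\varepsilon-o(1)\le\sum_{\mathbf d^-}\min\big(p(\mathbf d^-),\ \hat p(\mathbf d^-)\gamma(\mathbf d^-)\big)\le\sum_{\mathbf d^-}\sqrt{p(\mathbf d^-)\hat p(\mathbf d^-)\gamma(\mathbf d^-)}\le\sqrt{\mathbb E_p[\gamma]}.$$

When $\mathcal E$ occurs we accept, because $g=a^*$ and $|\chi_0|\le n$. The acceptance probability in the real case is therefore at least $\tfrac23\varepsilon^2-o(1)$. This contradicts the LWE assumption. ∎

*Proof of Theorem 4.* Part 1 follows from Proposition 4.1 and Theorem 2. For part 2, if no variable has type III, combine the samplers of Theorem 1. Their joint distribution is within a factor $e^{\pm2|\mathbf V|^2\eta}$ of the correct one. Otherwise Theorem 3 applies. ∎
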